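# Lexicographic Ranking Supermartingales with Tame Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Lazy lexicographic ranking supermartingales* (LLexRSMs) certify almost-sure termination although their components may be negative. They are known to be sound for linear templates under *well-behaved* sampling distributions, and for polynomial templates under a related condition that covers bounded supports.

We determine when they are sound, for every class of integrable templates that is closed under scaling down and adding constants. Over programs with Borel updates and constant branching probabilities, soundness is equivalent to one inequality, which we call *tameness*. Over these programs, Lipschitz templates such as ReLU networks are sound for an integrable distribution exactly when it is well-behaved. Polynomial templates of degree $D$ are sound under finite moments of order $2D$, and no lower order suffices. In particular, finite variance is enough for linear templates, while integrability is not. Our soundness theorem also weakens the certificate: a component may make progress without drift, and it may return from negative values under a barrier condition.

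## 1 Introduction

**Background 1: Negative values in lexicographic certificates.** A lexicographic ranking function assigns a real vector to each program state. Each transition decreases one component and does not increase those to its left. Without randomness, only the decreasing component has to be non-negative [2, 3]. This is *single-component* (SC) non-negativity. Lexicographic ranking supermartingales (LexRSMs) [1] require the decrease in expectation, and for them SC non-negativity is unsound [5, 10]. A rare drop to a very negative value can account for the expected decrease while most runs make no progress.

**Background 2: Soundness from restricted templates.** Takisaka, Zhang, Wang and Liu [16] showed that the shape of the certificate can exclude this behavior. Their LLexRSMs add *stability at negativity* to SC non-negativity: a negative component stays negative as long as it is constrained. Their main theorem [16, Thm. 5.4] says that linear LLexRSMs are sound for linear programs with well-behaved distributions. They ask whether every integrable distribution is well-behaved.

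The strongest extension we know is due to Takisaka, Qing and Zhang [15]. It covers polynomial templates, measurable updates and $\omega$-regular properties. It assumes *relative well-behavedness*, which they prove for all distributions with bounded support.

**Problem: The boundary of soundness.** Each of these theorems gives a sufficient condition for one kind of template. They do not cover piecewise linear certificates, and their certificates need both a strict expected decrease and stability. This leads to the following question.

> **KEY PROBLEM:** *For which templates and sampling distributions are LLexRSMs sound, and how far can their conditions be weakened?*

**Contributions.** Throughout, programs have constant branching probabilities and finitely many sampling distributions. Their updates and guards are arbitrary Borel functions unless we say otherwise.

- **A stronger soundness theorem.** We prove that every *tame* LLexRSM is sound (Thm. 5.3). This includes Lipschitz maps under well-behaved distributions, and polynomial maps of degree $D$ under finite moments of order $2D$. The theorem holds for a larger class of certificates, *relaxed LexRSMs*. In them, fluctuation may replace the expected decrease, and a barrier condition replaces stability.
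- **A converse.** For every class of integrable templates closed under scaling down and adding constants, tameness is also necessary (Thm. 6.2). For Lipschitz templates, the sound distributions are exactly the well-behaved ones (Thm. 6.3). For programs whose only randomness is fair coins, the barrier condition is the weakest sound restriction on the one-step moves of a negative component (Prop. 6.5).
- **The optimal moment order.** The order $2D$ cannot be lowered (Thm. 6.4). For $D=1$, the counterexample is a linear program with a linear LLexRSM. So the question of [16] has a negative answer, and their theorem becomes false if "well-behaved" is replaced by "integrable".

## 2 Key Observations with Examples

**Paying for a loop with fair games.** Most of our counterexamples are instances of the program in Fig. 1.

```
x := x0;  w := w_1;  c := N_1;
while x ≥ 1 or (x ≥ 0 and c ≥ 1) do
   if c ≥ 1 then                                    // play
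      choose i from {1,...,m} nondeterministically;
      z := sample(d_i);  x := x + g_i(x,w,z);  c := c - 1
   else                                             // pay
      x := x - 1;  next
od
```

*Fig. 1. The game program. The variable `w` stands for a vector of parameters. The block `next` is a fixed sequence of deterministic assignments to `w` and `c`. After round $j$, it sets them to $\boldsymbol w_{j+1}$ and $N_{j+1}$.*

Round $j$ consists of $N_j$ plays and one payment. If every gain $g_i$ has mean zero, then $x$ ranks the payments and $c$ ranks the plays, so the program has an LLexRSM (Lem. 6.1). Soundness therefore requires that fair games cannot finance infinitely many payments.

A single ReLU can finance them. Take $m=1$ and the Pareto law $\mathbb P(\xi>w)=w^{-3}$ for $w\ge1$, which has finite variance. Let $g=e-(z-w)^+$, where in round $j$
$$w=2^{j+2},\qquad e=\frac1{2w^2},\qquad N_j=2w^2 .$$
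The game is fair, and the parameters can be maintained by linear assignments. Round $j$ earns exactly $1$ unless a sample exceeds $w$, which has probability at most $2/w$. Hence the program runs forever with probability at least $1/2$. By Cor. 5.4, no linear certificate fails under this distribution. Soundness thus depends on the template and the distribution together.

**Testing a game by proportional betting.** Let $\zeta$ be a fair gain, and fix a scale $y>0$. Suppose each play multiplies the wealth by $1+\zeta/(2y)$, and call the outcome $\zeta<-y$ a crash. When there is no crash, the reciprocal of the wealth falls by the fraction $\zeta/(2y+\zeta)$. If the mean fall is much larger than the crash probability, then repeated play doubles the wealth at almost no risk. *Tameness* forbids this. We show that it then forbids every other way of financing the loop as well.

**Weakening the certificate.** Consider the following program.

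```
while x ≥ 0 or y ≥ 0 do
   if y ≥ 0 then  y := y + Unif[-1,1];  x := x + Unif[-3,1]
   else           x := x - 1;  y := x
od
```

Apart from components that count program lines, its natural certificate is $(x,y)$. This is not an LLexRSM, for two reasons. The component $y$ has no drift, and $x$ can move from negative to positive values in the first branch. Relaxed LexRSMs allow both: $y$ fluctuates by a definite amount, and the variance of a step of $x$ is bounded by a multiple of its drift.

## 3 Preliminaries

**Notations.** We write $u^+=\max(u,0)$ and $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$. A random variable is *centered* if it is integrable with mean zero. We use the following standard facts [17].

- Bounded submartingales and supermartingales converge almost surely (a.s.).
- A non-negative supermartingale started at $a$ reaches $1$ with probability at most $a$.
- *Lévy's 0–1 law:* $\mathbb P(B\mid\mathcal F_t)\to\mathbf 1_B$ a.s. for $B\in\mathcal F_\infty$.
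- *Conditional Borel–Cantelli lemma:* for $A_t\in\mathcal F_{t+1}$, a.s. only finitely many $A_t$ occur if and only if $\sum_t\mathbb P(A_t\mid\mathcal F_t)<\infty$.

### 3.1 Probabilistic Programs

We use the *probabilistic control flow graphs* (pCFGs) of [16]. A pCFG has finitely many locations, real variables and transitions. A *state* $s=(\ell,\boldsymbol x)$ consists of a location and a valuation. A transition $\tau$ has a source location, a Borel guard, a fixed distribution over target locations, and an update of one variable. The new value of that variable is one of the following:

- a Borel function of $\boldsymbol x$;
- a fresh sample from a fixed distribution $d_\tau$;
- a nondeterministic choice from a Borel set.

Some transition is enabled at every state. The terminal location $\ell_{\rm out}$ has only the idle transition $\tau_{\rm out}$.

An *action* at $s$ is an enabled transition, together with the chosen value if its update is nondeterministic. It determines the law of the successor $s'$. A *scheduler* chooses actions from the history, possibly at random. The pCFG is *almost-surely terminating* (AST) if it reaches $\ell_{\rm out}$ with probability one, for every scheduler and every valuation at the initial location. An *invariant* $I$ is a Borel set of states that contains the initial states and is closed under transitions.

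We use the following formulation of well-behavedness (cf. [16, Def. C.4]). An integrable distribution $d$ is *well-behaved* if there is $C>0$ such that, for $\xi\sim d$, all $w\ge0$ and both signs,
$$\mathbb E(\pm\xi-w)^+\le C\,\mathbb P(\pm\xi>w).\tag{1}$$
In other words, when an affine function of $\xi$ with a given slope is unlikely to be negative, its mean shortfall is at most a constant times that probability.

### 3.2 Lexicographic Ranking Supermartingales

Let $\boldsymbol\eta=(\eta_1,\dots,\eta_n)$ be a Borel map from states to $\mathbb R^n$. If $\tau$ samples the variable $x_i$, the *sections* of $\boldsymbol\eta$ at $\tau$ are the functions
$$z\mapsto\eta_k(\ell',\boldsymbol x[x_i\leftarrow z]),$$
for all $k$, all valuations $\boldsymbol x$ and all possible targets $\ell'$ of $\tau$. We always assume that they are $d_\tau$-integrable.

A *level map* assigns $\mathsf{Lv}(\tau)\in\{0,\dots,n\}$ to each transition, with level $0$ exactly for $\tau_{\rm out}$. Let $S_k$ be the set of states at which some transition of level at least $k$ is enabled. For an action at $s$, write $J_k=\eta_k(s')-\eta_k(s)$.

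**Definition 3.1 (SC-LexRSM and LLexRSM maps [16]).** The map $\boldsymbol\eta$ is an *SC-LexRSM map* if the following hold for every $s\in I$ and every action at $s$ of level $l\ge1$:
$$\mathbb EJ_k\le0\ \ (k<l),\qquad \mathbb EJ_l\le-1,\qquad \eta_l(s)\ge0 .$$
It is an *LLexRSM map* if it is also *stable at negativity*: whenever $k<l$ and $\eta_k(s)<0$, every successor satisfies $\eta_k(s')<0$ or $s'\notin S_k$.

## 4 Tame Templates

For a centered $\zeta$ and $y>0$, define
$$T_\zeta(y)=\mathbb P(\zeta<-y),\qquad \psi_\zeta(y)=\mathbb E\Big[\frac{\zeta}{2y+\zeta};\ \zeta\ge-y\Big].$$
These are the crash probability and the mean fall from §2. The integrand of $\psi_\zeta$ lies in $[-1,1]$.

**Definition 4.1 (tameness).** For $K\ge1$, a centered $\zeta$ is *$K$-tame* if
$$\psi_\zeta(y)\le K\,T_\zeta(y)\qquad\text{for all }y\ge K.$$
A set $\mathcal H$ of $d$-integrable Borel functions is *tame for $d$* if there is $K$ such that $g(\xi)-\mathbb Eg(\xi)$ is $K$-tame for all $g\in\mathcal H$, where $\xi\sim d$. A map $\boldsymbol\eta$ is *tame* if its sections at each sampling transition $\tau$ form a set that is tame for $d_\tau$.

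**Proposition 4.2 (tame classes).** *The following sets are tame for $d$:*

*(a) the $L$-Lipschitz functions, for any fixed $L>0$, if $d$ is well-behaved;*

*(b) any finite-dimensional space of functions that are square-integrable under $d$;*

*(c) the affine functions, if $d$ is integrable and symmetric about its mean.*

*Proof.* Let $\zeta=g(\xi)-\mathbb Eg(\xi)$. Abbreviate $T=T_\zeta(y)$ and $\psi=\psi_\zeta(y)$, and put $\Gamma=\mathbb E[-\zeta;\zeta<-y]$. Since $\zeta$ is centered, $\Gamma=\mathbb E[\zeta;\zeta\ge-y]$. Hence
$$2y\psi=\Gamma-\mathbb E\Big[\frac{\zeta^2}{2y+\zeta};\ \zeta\ge-y\Big]\le\Gamma.\tag{2}$$

(a) We may assume $\mathbb Eg(\xi)=0$, so that $|g(0)|\le L\,\mathbb E|\xi|$. Let $y\ge L\max(\mathbb E|\xi|,6C)$, and put
$$w_\pm=\inf\{z\ge0: g(\pm z)\le-y-2CL\}.$$
Suppose $w_+$ is finite. Then $g(w_+)=-y-2CL$, so $g<-y$ on $(w_+,w_++2C)$. By (1) and Markov's inequality, $\mathbb P(\xi\ge w_++2C)\le\frac12\mathbb P(\xi>w_+)$. Thus $\mathbb P(\xi>w_+)\le2T$, and (1) gives $\mathbb E(\xi-w_+)^+\le2CT$. This bound is trivial when $w_+=\infty$. By the same argument, $\mathbb E(-\xi-w_-)^+\le2CT$.

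For every $z$ we have
$$-g(z)\le y+2CL+L(z-w_+)^++L(-z-w_-)^+ .$$
Integrating over $\{g<-y\}$ gives $\Gamma\le(y+6CL)T\le2yT$. By (2), $\psi\le T$.

(b) The variables $\zeta$ form a finite-dimensional subspace of $L^2$, on which all norms are equivalent. So there is $R\ge1$ such that $\sigma:=\|\zeta\|_2\le R\,\mathbb E|\zeta|$ for all of them. We show that $\psi\le16R^4T$ for every $y>0$.

This is clear if $\psi\le0$ or $16R^4T\ge1$, so assume that neither holds. From $\psi>0$, (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\frac{\zeta^2}{2y+|\zeta|}\le2\Gamma\le2\sigma\sqrt T .$$
A second use of Cauchy–Schwarz gives
$$\frac{\sigma^2}{R^2}\le(\mathbb E|\zeta|)^2\le\mathbb E\frac{\zeta^2}{2y+|\zeta|}\cdot\mathbb E(2y+|\zeta|)\le2\sigma\sqrt T\,(2y+\sigma).$$
Since $2R^2\sqrt T\le\frac12$, it follows that $\sigma\le8R^2y\sqrt T$. By (2), $\psi\le\sigma\sqrt T/(2y)\le4R^2T$.

(c) Here $\zeta$ is symmetric. The event $|\zeta|\le y$ contributes at most $\mathbb E[\zeta;|\zeta|\le y]/(2y)=0$ to $\psi$. The event $\zeta>y$ contributes at most $\mathbb P(\zeta>y)=T$. ∎

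A transition may branch as well as sample. We therefore call a law *$(K,p)$-tame* if it is a finite mixture, with weights at least $p\in(0,1]$, of the laws of variables $b_j+\zeta_j$. Here the $b_j$ are arbitrary reals and the $\zeta_j$ are $K$-tame.

The $\varepsilon$-fixing of [16] sends all negative values to one constant. We combine this idea with a bounded transform of the non-negative values. Put $\Lambda=(8K+10)/p$, and define
$$f_y(u)=\frac y{y+u}\quad(u>-y),\qquad \tilde f_y(u)=\begin{cases}f_y(u)&\text{if }u\ge0,\\ \Lambda&\text{if }u<0.\end{cases}$$
It will be essential that $\Lambda$ does not depend on $y$.

**Lemma 4.3 (fixing at every large scale).** *If $Y$ has a $(K,p)$-tame law and $y\ge2K$, then*
$$\mathbb E\tilde f_y(Y)\ge f_y\big(\max(\mathbb EY,-y/2)\big).$$

*Proof.* We first show that, for a $K$-tame $\zeta$, any $a\ge K$ and any real $b<a$,
$$\mathbb E\Big[\frac\zeta{a+\zeta};\ \zeta\ge-b\Big]\le2(K+1)\,\mathbb P(\zeta<-b).\tag{3}$$
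For $z>-a$ we have $\frac z{a+z}\le\frac{2z}{2a+z}$. So the left side of (3) is at most
$$2\psi_\zeta(a)-2\,\mathbb E\Big[\frac\zeta{2a+\zeta};\ -a\le\zeta<-b\Big]\le2K\,T_\zeta(a)+2\,\mathbb P(\zeta<-b).$$
Since $T_\zeta(a)\le\mathbb P(\zeta<-b)$, this proves (3).

Now let $q_j=\mathbb P(b_j+\zeta_j<0)$. There are two cases.

1. Suppose $b_j<-y/2$ for some $j$. Apply (3) with $a=y/2$ and $b=b_j$. The integrand is at least $\frac12$, so $\frac12(1-q_j)\le2(K+1)q_j$, that is, $q_j\ge1/(4K+5)$. Therefore $\mathbb E\tilde f_y(Y)\ge\Lambda pq_j\ge2=f_y(-y/2)$. This suffices because $f_y$ is decreasing.

2. Suppose $b_j\ge-y/2$ for all $j$. With $a=y+b_j\ge K$, we have $f_y(b_j+z)=f_y(b_j)\big(1-\frac z{a+z}\big)$. By (3),
$$\mathbb E\tilde f_y(b_j+\zeta_j)\ge f_y(b_j)\big(1-(2K+3)q_j\big)+\Lambda q_j\ge f_y(b_j).$$
The last step uses $f_y(b_j)\le2$ and $\Lambda\ge4K+6$. Averaging over $j$ and using the convexity of $f_y$ gives the claim. ∎

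The next theorem is a supermartingale convergence theorem in which the lower bound may depend on the run.

**Theorem 4.4 (convergence under a pathwise lower bound).** *Let $(X_t)$ be a real process adapted to $(\mathcal F_t)$, and fix $K$ and $p$. Suppose that, for each $t$, the conditional law of $X_{t+1}$ given $\mathcal F_t$ is a.s. $(K,p)$-tame with mean $X_t-\delta_t$, where $\delta_t\ge0$. Then, a.s. on $\{\inf_tX_t>-\infty\}$, the process converges to a finite limit and $\sum_t\delta_t<\infty$.*

*Proof.* Adding a constant to the process preserves the hypothesis. So it suffices to prove the conclusion on $A=\{X_t\ge0\text{ for all }t\}$.

Let $\nu=\inf\{t:X_t<0\}$, and for $y\ge2K$ put $Z^y_t=\tilde f_y(X_{t\wedge\nu})\in[0,\Lambda]$. By Lem. 4.3, on $\{t<\nu\}$,
$$\mathbb E[Z^y_{t+1}\mid\mathcal F_t]-Z^y_t\ \ge\ f_y\big(\max(X_t-\delta_t,-y/2)\big)-f_y(X_t)\ \ge\ 0.\tag{4}$$
Thus $Z^y$ is a bounded submartingale, and it has a limit $Z^y_\infty$. Consequently $X_t$ converges in $[0,\infty]$ a.s. on $A$.

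Let $B=A\cap\{X_t\to\infty\}$. On $B$ we have $Z^y_\infty=0$, so
$$Z^y_t\le\mathbb E[Z^y_\infty\mid\mathcal F_t]\le\Lambda\big(1-\mathbb P(B\mid\mathcal F_t)\big).$$
Fix $t$, and let $y\to\infty$ through the integers. The left side tends to $1$ or equals $\Lambda$. Hence $\mathbb P(B\mid\mathcal F_t)\le1-1/\Lambda$ a.s., for every $t$. Lévy's 0–1 law gives $\mathbb P(B)=0$.

Finally, fix $y$. The sum over $t$ of the left side of (4) has expectation at most $\Lambda$, so it is a.s. finite. On $A$, the value $M=\sup_tX_t$ is a.s. finite, and the middle term of (4) is at least $\min(\delta_t,y/2)\cdot y/(y+M)^2$. Therefore $\sum_t\delta_t<\infty$. ∎

## 5 Relaxed LexRSM and Its Soundness

Theorem 4.4 needs less than stability provides, since any pathwise lower bound will do. It also excludes more than a persistent drift, since it gives convergence. The following certificate uses both facts.

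A *barrier* is a non-decreasing function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[0,\infty)$ and is not identically $1$.

**Definition 5.1 (relaxed LexRSM map).** The map $\boldsymbol\eta$ is a *relaxed LexRSM map* if there are $\kappa>0$ and barriers $\varphi_1,\dots,\varphi_n$ such that the following hold for every $s\in I$ and every action at $s$ of level $l\ge1$.

- **(R1)** $\mathbb EJ_k\le0$ for all $k\le l$.
- **(R2)** $\eta_l(s)\ge0$ and $-\mathbb EJ_l+\mathbb E\min(|J_l|,1)\ge\kappa$.
- **(R3)** $\mathbb E[\varphi_k(\eta_k(s'));\ s'\in S_k]\le\varphi_k(\eta_k(s))$ for all $k<l$.

Every LLexRSM map is a relaxed LexRSM map: take $\kappa=1$ and $\varphi_k=\mathbf 1_{[0,\infty)}$.

Condition (R3) holds automatically when $\eta_k(s)\ge0$. It follows from (R1) when the action involves no randomness. For the remaining actions, the next lemma gives a sufficient condition that permits a return from negative values. It is the one-step form of an inequality of Dubins and Savage [8].

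**Lemma 5.2 (variance bounded by drift).** *For $B>0$, let $\varphi^B(u)=B/\max(B-u,B)$. If $\operatorname{Var}Y\le B(u-\mathbb EY)$, then $\mathbb E\varphi^B(Y)\le\varphi^B(u)$.*

*Proof.* We may assume $u<0$. Put $\delta=u-\mathbb EY\ge0$ and $b=B-\mathbb EY>B$. For all real $z$,
$$\frac b{\max(b-z,B)}\le1+\frac zb+\frac{z^2}{bB}.$$
For $z\le b-B$, this follows from the identity $\frac b{b-z}=1+\frac zb+\frac{z^2}{b(b-z)}$. For larger $z$, the left side is constant and the right side increases. Substituting $z=Y-\mathbb EY$ gives
$$\mathbb E\varphi^B(Y)\le\frac Bb\Big(1+\frac\delta b\Big)\le\frac B{b-\delta}=\varphi^B(u).\qquad∎$$

**Theorem 5.3 (soundness of tame relaxed LexRSM maps).** *A pCFG that has a tame relaxed LexRSM map is AST.*

*Proof.* Fix a scheduler and an initial state. Let $s_t$ be the state at time $t$, and let $l_t$ be the level of the action chosen there. Let $\mathcal F_t$ be generated by all states and actions up to and including time $t$.

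On a non-terminating run, there is a least level $k\ge1$ that occurs infinitely often. So it suffices to show, for fixed $k\ge1$ and $t_0$, that the event
$$E=\{l_t\ge k\text{ for all }t\ge t_0,\ \text{ and }l_t=k\text{ infinitely often}\}$$
has probability zero. Let $\rho=\inf\{t\ge t_0:l_t<k\}$, which is a stopping time. For $t\ge t_0$, put $X_t=\eta_k(s_{t\wedge\rho})$.

*The process is bounded below on $E$.* Let $Q_t=\varphi_k(X_t)\mathbf 1_{\{t<\rho\}}$. We claim that $Q$ is a supermartingale. If $t<\rho$ and $l_t=k$, then $Q_t=1$ by (R2), which is its largest possible value. If $t<\rho$ and $l_t>k$, then (R3) applies, because $t+1<\rho$ implies $s_{t+1}\in S_k$. From time $\rho$ on, $Q$ is zero. This proves the claim, so $Q_t$ converges a.s.

On $E$ we have $Q_t=1$ infinitely often, so the limit is $1$. Choose $u_0$ with $\varphi_k(u_0)<1$. Then, a.s. on $E$, we have $X_t>u_0$ for all large $t$.

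*The process converges on $E$.* There are finitely many transitions, so one constant $K$ witnesses the tameness of all sections. Let $p$ be the least positive branching probability.

On $\{t<\rho\}$, the conditional law of $X_{t+1}$ is a mixture over the target locations. Each part of the mixture is either a point mass or the law of a section evaluated at a fresh sample. The law is therefore $(K,p)$-tame, and $\delta_t\ge0$ by (R1). On $\{t\ge\rho\}$, the law is the point mass at $X_t$. By Thm. 4.4, a.s. on $E$, the process $X_t$ converges to a finite limit and $\delta_t\to0$.

*Convergence contradicts (R2).* Let $r_t=\mathbb P(|X_{t+1}-X_t|>\kappa/2\mid\mathcal F_t)$. By the conditional Borel–Cantelli lemma, $r_t\to0$ a.s. on $E$. But at each of the infinitely many times $t\ge t_0$ with $l_t=k$, condition (R2) gives $\kappa\le\delta_t+\kappa/2+r_t$. Hence $\mathbb P(E)=0$. ∎

Combining Thm. 5.3 with Prop. 4.2 and Lem. 5.2 gives the following concrete form.

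**Corollary 5.4 (soundness for concrete templates).** *Suppose that one of the following holds at each sampling transition $\tau$:*

*(a) $\boldsymbol\eta$ is Lipschitz in the sampled variable, uniformly in the other variables, and $d_\tau$ is well-behaved;*

*(b) $\boldsymbol\eta$ is a polynomial of degree at most $D$ in the sampled variable, with coefficients Borel in the other variables, and $d_\tau$ has a finite moment of order $2D$;*

*(c) $\boldsymbol\eta$ is affine in the sampled variable, and $d_\tau$ is integrable and symmetric about its mean.*

*If $\boldsymbol\eta$ is a relaxed LexRSM map, then the pCFG is AST. This applies to LLexRSM maps. It also applies to SC-LexRSM maps for which there is $B>0$ such that $\operatorname{Var}J_k\le-B\,\mathbb EJ_k$ whenever $s\in I$, $\eta_k(s)<0$ and the action has level above $k$.*

Theorem 5.4 of [16] is the case of (a) in which the program is linear and $\boldsymbol\eta$ is a linear LLexRSM map.

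**Remark 5.5.** The proof also handles Streett conditions on transitions. Allow any transitions to have level $0$, and allow a level $n+1$ at which only (R1) and (R3) are required, for $k\le n$. The same events $E$ are null. So, almost surely, either level $0$ occurs infinitely often or the levels $1,\dots,n$ occur only finitely often.

## 6 Necessity of the Assumptions

We first construct a certificate for the program in Fig. 1. Call that program *fair* if $\mathbb Eg_i(x,\boldsymbol w_j,\xi)=0$ for $\xi\sim d_i$ and all $i$, $j$ and $x$. Let $h$ be the number of assignments in `next`.

**Lemma 6.1 (certificate for the game program).** *A fair game program has a three-dimensional LLexRSM map. Directly after sampling from $d_i$, its second component is $(h+1)(x+g_i)$. All its other entries are linear and do not involve $z$.*

*Proof.* Let $\ell$ be the loop head, and write $r_{h+1}=\ell$. The transitions of the loop are as follows.

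| Transition | Guard | Update | Level |
|---|---|---|---|
| $\ell\to\ell_i$ | $x\ge0\wedge c\ge1$ | $z:=\mathbf{sample}(d_i)$ | 3 |
| $\ell_i\to\ell'$ | true | $x:=x+g_i$ | 3 |
| $\ell'\to\ell$ | true | $c:=c-1$ | 3 |
| $\ell\to r_1$ | $x\ge1\wedge c<1$ | $x:=x-1$ | 2 |
| $r_a\to r_{a+1}$ | true | $a$-th assignment of `next` | 2 |
| $\ell\to\ell_{\rm out}$ | otherwise | none | 1 |

With $A=h+1$, let $\boldsymbol\eta$ take the following values.

| Location | $\boldsymbol\eta$ |
|---|---|
| $\ell$ | $(1,\ Ax,\ 3c)$ |
| $\ell_i$ | $(1,\ A(x+g_i),\ 3c-1)$ |
| $\ell'$ | $(1,\ Ax,\ 3c-2)$ |
| $r_a$, for $1\le a\le h$ | $(1,\ Ax+A-a,\ 0)$ |
| $\ell_{\rm out}$ | $(0,\ 0,\ 0)$ |

The initial assignments have level $1$, and $\eta_1$ counts them down to $1$. The invariant states that $c\ge1$ at $\ell_i$ and $\ell'$, and that $x\ge0$ at $r_1,\dots,r_h$. It also confines the initialized parameters to the countably many values that the program gives them.

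Each transition lowers the component of its level by $1$, starting from a non-negative value. The components to its left are unchanged, except at the sampling step, where fairness preserves $\eta_2$ in expectation. That step starts with $\eta_2\ge0$, so stability holds as well. ∎

Call a non-empty set $\mathcal H$ of functions *shrinkable* if $\lambda g+b\in\mathcal H$ for all $g\in\mathcal H$, $\lambda\in[0,1]$ and $b\in\mathbb R$. The $L$-Lipschitz functions form such a set, and so does every vector space that contains the constants.

**Theorem 6.2 (tameness characterizes soundness).** *Let $\mathcal H$ be a shrinkable set of $d$-integrable Borel functions. Consider pCFGs with Borel updates that sample only from $d$, and maps whose sections all lie in $\mathcal H$. The following are equivalent.*

1. *$\mathcal H$ is tame for $d$.*
2. *Every such pCFG with such a relaxed LexRSM map is AST.*
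3. *Every such pCFG with such an LLexRSM map is AST.*

*If $\mathcal H$ consists of the polynomials of degree at most $D$, the equivalence remains true when the maps must be polynomial in all variables.*

*Proof.* Theorem 5.3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Suppose $\mathcal H$ is not tame. Then, for each $j\ge1$, there are a function $\zeta_j\in\mathcal H$ of mean zero and a scale $y_j\ge3$ such that
$$\psi_j>4^{j+2}\,T_j.$$
Here $\psi_j$ and $T_j$ are the values of $\psi$ and $T$ for $\zeta_j(\xi)$ at $y_j$.

Use the game program with $m=1$, $x_0=1$, the round number $j$ as its parameter, and $N_j=\lceil(j+2)/\psi_j\rceil$. The block `next` has $h=2$ assignments. Define
$$g(x,j,z)=\frac{x\,\zeta_j(z)}{2y_j}\quad\text{if }0\le x<2\text{ and }j\in\{1,2,\dots\},$$
and $g=0$ otherwise. The program is fair. Since $3x/(2y_j)\in[0,1]$ for $0\le x<2$, all sections of the map in Lem. 6.1 lie in $\mathcal H$.

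Draw all samples in advance. Let $\xi_1,\dots,\xi_{N_j}$ be those of round $j$, and put $F_t=1+\zeta_j(\xi_t)/(2y_j)$. Call the round *good* if every $F_t\ge\frac12$ and $\prod_tF_t\ge2$.

Suppose a good round starts with $x\ge1$. Then $x$ is multiplied by the factors $F_t$ until it is at least $2$, and it is constant afterwards. So it stays positive, it is at least $2$ after the last play, and it is at least $1$ after the payment. If all rounds are good, the program never terminates.

We have $\mathbb P(F_t<\frac12)=T_j$ and $\mathbb E[F_t^{-1};F_t\ge\frac12]=1-T_j-\psi_j$. By independence and Markov's inequality, round $j$ fails to be good with probability at most
$$N_jT_j+2(1-T_j-\psi_j)^{N_j}\le(j+3)\,4^{-j-2}+2e^{-j-2}.$$
These bounds sum to less than $1$. Hence the program is not AST, and 3 fails.

In the polynomial case, store the coefficients of $\zeta_j/(2y_j)$ in further parameters $w_0,\dots,w_D$, and take $g=x\sum_aw_az^a$ for all $x$. The map of Lem. 6.1 is then polynomial, with degree at most $D$ in $z$. A good round at least doubles $x$, so the same estimate applies. ∎

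For Lipschitz templates, the boundary is well-behavedness itself.

**Theorem 6.3 (Lipschitz templates).** *For an integrable distribution $d$, the following are equivalent.*

1. *$d$ is well-behaved.*
2. *Every pCFG with Borel updates that samples only from $d$ and has a Lipschitz LLexRSM map is AST.*

*If $d$ is not well-behaved, there is a counterexample whose map is linear apart from one ReLU term at one location.*

*Proof.* Corollary 5.4 gives $1\Rightarrow2$. Suppose (1) fails for every $C$. After replacing $z$ by $-z$ if necessary, there are $w_j\ge0$ such that
$$e_j:=\mathbb E(\xi-w_j)^+>2^{j+1}(1+\mathbb E|\xi|)\,\mathbb P(\xi>w_j).$$
Use the game program with $x_0=1$, parameters $(j,w_j,e_j)$, the gain $g=e-(z-w)^+$, and $N_j=\lceil1/e_j\rceil$. It is fair, and Lem. 6.1 gives a map of the stated form.

If no sample of round $j$ exceeds $w_j$, that round earns at least $1$. Since $N_j\le(1+\mathbb E|\xi|)/e_j$, the opposite event has probability at most $2^{-j-1}$. So the program runs forever with probability at least $\frac12$. ∎

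Cases (a) and (b) of Cor. 5.4 do not extend to continuous piecewise polynomial maps, even for uniform samples from $[0,1]$. Take $x_0=1$, $N_j=1$ and $g=1-a(z-w)^+$, with $w=1-2^{-j-1}$ and $a=2/(1-w)^2$ in round $j$. This program is fair, and it runs forever with probability at least $\frac12$.

A linear map has only finitely many slopes, so Thm. 6.2 gives no linear counterexample. We obtain one by switching among several heavy-tailed games. That such switching can be profitable was discovered by Durrett, Kesten and Lawler [9]; see also [13].

**Theorem 6.4 (the moment order $2D$ is optimal).** *Let $D\ge1$ be an integer, and let $0<q<2D$. There is a pCFG that is not AST and has the following properties:*

- *its guards are linear, and its updates are polynomials of total degree at most $D$;*
- *its sampling distributions have finite moments of order $q$;*
- *it has a polynomial LLexRSM map of total degree at most $D$.*

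*Proof.* Choose $r$ with $\max(1,q/D)<r<2$, and an integer $m$ with $(2-r)m>1$. For $n\ge1$, put
$$a_n=2^{n^2},\qquad p_n=a_n^{-r},\qquad b_n=p_na_n,\qquad u_n=a_n/n^2 .$$
For $1\le i\le m$, let $\xi_i$ equal $a_n$ with probability $p_n$ for each $n\equiv i\pmod m$, and $0$ otherwise. Its mean $\mu_i$ is finite. The law $d_i$ of $\xi_i^{1/D}$ has a finite moment of order $q$.

Use the game program with $g_i=\mu_i-z^D$ and $N_j=2^j$, where `next` is `w := 2w; c := w`. Let $x_0=u_{n_0-1}$, for a large $n_0>m$ chosen below. Lemma 6.1 gives the required map.

The scheduler divides the plays into consecutive *stages* $n=n_0,n_0+1,\dots$, without regard to the rounds. Stage $n$ has $M_n=\lceil1/(n^2p_n)\rceil$ plays, all with $i\equiv n\pmod m$. We exclude two events in each stage.

The first event is that some value $\xi_i\ge a_n$ is drawn. Its probability is at most $2p_nM_n\le2/n^2+2p_n$.

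For the second event, consider the truncated gains $\gamma_t$ of the stage. These are independent copies of $\mu_i-\xi_i\mathbf 1_{\{\xi_i<a_n\}}$. They have mean at least $b_n$ and variance at most $v_n=n\,a_{n-m}^{2-r}$. The second event is that
$$U_t=-\frac{u_{n-1}}4+\sum_{t'\le t}\Big(\frac{b_n}2-\gamma_{t'}\Big)$$
is non-negative for some $t$. By Lem. 5.2 with $B=2v_n/b_n$, the process $\varphi^B(U_t)$ is a supermartingale. So this event has probability at most
$$\varphi^B(U_0)\le\frac{8v_n}{b_nu_{n-1}}\le8n^3\,2^{(2-r)(n-m)^2+(r-1)n^2-(n-1)^2}=O\big(n^3\,4^{-((2-r)m-1)n}\big).$$

Both bounds are summable in $n$. For large $n_0$, with positive probability neither event occurs in any stage. In that case, the first $t$ plays of stage $n$ gain at least $tb_n/2-u_{n-1}/4$. Also $M_nb_n\ge u_n$.

Let $\hat x$ be $x$ plus the payments made so far. By induction, $\hat x\ge u_{n-1}/2$ at the start of stage $n$, and $\hat x\ge u_{n-1}/4$ throughout that stage. At most $n\,2^{2n^2}$ plays take place by the end of stage $n$. Since $N_j=2^j$, at most $3n^2$ payments have fallen due by then. If $n_0$ is large, $u_{n-1}/4\ge3n^2+1$ for all $n\ge n_0$. Hence $x\ge1$ forever, and the run does not terminate. ∎

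Finally, we show that barriers capture every sound restriction on the coin moves of a negative component. Let $R$ be a set of real triples $(u,v,v')$ with $u<0$ and $v+v'\le2u$. Consider pCFGs whose only randomness is fair two-way branching. An SC-LexRSM map *obeys $R$* if the following holds for every $k$. At each coin toss of level above $k$ from a state $s\in I$ with $\eta_k(s)<0$, the current value of $\eta_k$ and its two possible next values form a triple in $R$.

**Proposition 6.5 (necessity of barriers).** *Every such pCFG with an SC-LexRSM map obeying $R$ is AST if and only if some barrier satisfies $\varphi(v)+\varphi(v')\le2\varphi(u)$ for all $(u,v,v')\in R$.*

*Proof.* Such a barrier gives (R3), and tameness is vacuous without sampling. So Thm. 5.3 applies.

For the converse, define a *plan from $x$* to be a finite binary tree with real labels and root label $x$. Each inner node, with label $x'$, carries a triple $(u,v,v')\in R$ such that $u\le x'$, and its children have the labels $v$ and $v'$. The *value* of a plan is the probability that a descent by fair coin tosses ends at a non-negative leaf.

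Let $V(x)$ be the supremum of the values of plans from $x$. Then $V$ is non-decreasing, it equals $1$ on $[0,\infty)$, and it satisfies $V(v)+V(v')\le2V(u)$ on $R$. If no barrier has this property, then $V\equiv1$. Choose plans $P_j$ from $-1$ with values at least $1-2^{-j-1}$, for $j\ge1$.

Consider a program whose only variable holds a code for a node of these plans. At an inner node, it moves to a tossing location, tosses a coin, and assigns the selected child. These steps have level $3$. At a non-negative leaf of $P_j$, it moves to the root of $P_{j+1}$, at level $2$. In every other case it exits, at level $1$.

Let $\eta_1$ be $1$ before termination and $0$ afterwards. Let $\eta_2$ be the label of the current node, except that it is $u$ just before a toss, and $v$ or $v'$ just after it. Let $\eta_3$ be the largest possible number of steps until a leaf is reached. This is an SC-LexRSM map obeying $R$. From the root of $P_1$, the program runs forever with probability at least $\frac12$. ∎

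## 7 Related Work

LexRSMs with non-negative components were introduced in [1]. The work [5] allows negative components under an additional condition on expectations, and [12] treats one-dimensional certificates with bounded differences.

The closest works are [16] and [15]. From [16] we take LLexRSMs and the idea of fixing negative values. Case 1 of Lem. 4.3 is a form of their coin-tossing argument. The work [15] reduces soundness to one dimension and applies a nonlinear transform, namely a fractional power, to the certificate. We follow both ideas, using a family of bounded transforms. Our results go beyond these two works in three respects:

- *Templates.* Theorem 5.3 is not restricted to polynomials, and it covers Lipschitz maps under well-behaved distributions.
- *Distributions.* For polynomial maps we give a moment condition of optimal order. By Thm. 6.2, any condition on $d$ that ensures soundness for all polynomial maps of degree at most $D$ in the sampled variable, over Borel updates, must imply tameness.
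- *Certificates.* We weaken both the expected decrease and stability.

Progress by fluctuation is known for one-dimensional non-negative supermartingales [11, 14], and (R2) carries it over to the lazy lexicographic setting. It covers the symmetric random walk, which [16] notes is beyond its method. Barriers are related to the supermartingales used for stochastic invariants [6].

In probability theory, Davis [7] proved that martingales whose increments have comparable conditional $L^1$ and $L^2$ norms either converge or oscillate. The manuscript [4] rediscovers this result and also treats nearly symmetric increments. Theorem 4.4 is close to these results for the classes in Prop. 4.2(b) and (c). The norm comparison fails in general for Lipschitz sections. The papers [9, 13] study sums built from finitely many fair games, and Thm. 6.4 turns their phenomenon into a program with a certificate.

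## 8 Conclusion

We proved that tame relaxed LexRSMs are sound. We also proved that tameness is necessary for every shrinkable class of integrable templates, over programs with Borel updates. Over these programs, well-behavedness is the exact condition for Lipschitz templates, and $2D$ is the optimal moment order for templates of degree $D$.

The characterization does not cover linear maps with constant slopes. For those we have given sufficient conditions and the optimal moment order. We have not studied synthesis. It remains open how efficiently relaxed LexRSMs can be found, in particular under the variance condition of Cor. 5.4.

## References

1. S. Agrawal, K. Chatterjee, P. Novotný. Lexicographic ranking supermartingales: an efficient approach to termination of probabilistic programs. POPL 2018.
2. A. M. Ben-Amram, S. Genaim. Complexity of Bradley-Manna-Sipma lexicographic ranking functions. CAV 2015.
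3. A. R. Bradley, Z. Manna, H. B. Sipma. Linear ranking with reachability. CAV 2005.
4. M. Bramson, J. Quastel, J. S. Rosenthal. When can martingales avoid ruin? Manuscript, 2004.
5. K. Chatterjee, E. K. Goharshady, P. Novotný, J. Zárevúcky, Đ. Žikelić. On lexicographic proof rules for probabilistic termination. Formal Aspects of Computing 35(2), 2023.
6. K. Chatterjee, P. Novotný, Đ. Žikelić. Stochastic invariants for probabilistic termination. POPL 2017.
7. B. Davis. Divergence properties of some martingale transforms. Ann. Math. Statist. 40, 1852–1854, 1969.
8. L. E. Dubins, L. J. Savage. A Tchebycheff-like inequality for stochastic processes. Proc. Natl. Acad. Sci. USA 53, 274–275, 1965.
9. R. Durrett, H. Kesten, G. Lawler. Making money from fair games. In *Random Walks, Brownian Motion, and Interacting Particle Systems*, Birkhäuser, 1991.
10. L. M. Ferrer Fioriti, H. Hermanns. Probabilistic termination: soundness, completeness, and compositionality. POPL 2015.
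11. M. Huang, H. Fu, K. Chatterjee. New approaches for almost-sure termination of probabilistic programs. APLAS 2018.
12. M. Huang, H. Fu, K. Chatterjee, A. K. Goharshady. Modular verification for almost-sure termination of probabilistic programs. OOPSLA 2019.
13. H. Kesten, G. F. Lawler. A necessary condition for making money from fair games. Ann. Probab. 20(2), 855–882, 1992.
14. A. McIver, C. Morgan, B. L. Kaminski, J.-P. Katoen. A new proof rule for almost-sure termination. POPL 2018.
15. T. Takisaka, H. Qing, L. Zhang. Weakly non-negative supermartingales for omega-regular verification. arXiv:2607.17798, 2026.
16. T. Takisaka, L. Zhang, C. Wang, J. Liu. Lexicographic ranking supermartingales with lazy lower bounds. CAV 2024; arXiv:2304.11363.
17. D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
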